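# UNIQUENESS OF THE D-GAP FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** — The D-gap function of a mixed variational inequality is differentiable even when the convex term is not, and each of its values costs two proximal problems. We ask what else can be obtained at this cost. We consider merit functions in $\mathbb R^n$, $n\ge2$, computed from the current point, the value of the cost mapping there, and the results of adaptively chosen Euclidean proximal problems. The formulas used must be continuously differentiable, independent of the data, and insensitive to additive constants in the convex term. One proximal problem never gives a differentiable merit function. If two give one whose stationary points are solutions for all convex terms and all affine strongly monotone mappings, then it is an increasing function of a D-gap function with constant parameters. For merely monotone mappings, three is the least number of proximal problems that excludes spurious stationary points from a prescribed ball.

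**Mathematics Subject Classification:** 47J20; 49J40; 90C33.

**Keywords:** equilibrium problems, mixed variational inequalities, D-gap functions, proximal mappings, stationary points.

## 1. Introduction

Let $U$ be a nonempty closed convex set in a real Hilbert space $E$, and let $f$ be a continuous convex function. Let $h$ be a bifunction with $h(u,u)=0$ that is convex and differentiable in its second argument. The equilibrium problem of finding $u^*\in U$ with
$$h(u^*,v)+f(v)-f(u^*)\ge0\quad\forall v\in U \tag{1}$$
has the same solutions as the mixed variational inequality
$$\langle F(u^*),v-u^*\rangle+f(v)-f(u^*)\ge0\quad\forall v\in U, \tag{2}$$
where $F(u)=\nabla_vh(u,v)|_{v=u}$; see [7, Proposition 2.1]. We work with (2), which is also the case $h(u,v)=\langle F(u),v-u\rangle$ of (1).

Peng [9] introduced the D-gap function as a difference of two regularized gap functions of Fukushima [5]. Konnov [6] observed that the nonsmooth term $f$ cancels in this difference. Konnov and Pinyagina [7] carried the construction over to (1), proving differentiability and, under a strong monotonicity condition, that stationary points are solutions. Later work has treated nonsmooth cost mappings [8], and has relaxed strong monotonicity by changing the parameters during the computation [3, 11]. For monotone complementarity problems, the Fischer–Burmeister function has no spurious stationary points, but it relies on the structure of the orthant; see [4].

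These works study particular functions. Our first aim is to determine *all* merit functions with the two properties proved in [7] that can be evaluated at the same cost. We use the model of Section 2, in which $F$ is evaluated only at the current point, while $f$ and $U$ are accessed through Euclidean proximal problems. In $\mathbb R^n$, $n\ge2$, one such problem is not enough (Theorem 3.1). Two give only increasing functions of the D-gap function (Theorem 4.1). We assume no symmetry, homogeneity or error bound, and the second problem may depend on the solution of the first. The generalized D-gap functions of [13] with other regularizing terms lie outside this model.

Our second aim is to show that the result is sharp. With three proximal problems we exclude spurious stationary points of monotone problems from any prescribed ball, which is impossible with two. If $U$ is bounded and $F$ is Lipschitz continuous, with known bounds, they are excluded altogether, and a derivative-free descent method applies.

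The closest result of this kind that we know is Ryu's uniqueness theorem for Douglas–Rachford splitting [10]. It concerns fixed point maps assembled from resolvents by linear operations. The rules considered here are nonlinear, and the proof rests on differentiability and degree theory.

## 2. Merit functions and proximal problems

We add the indicator function of $U$ to $f$, so that $f$ is proper, lower semicontinuous and convex. We write $w=(u,\xi)$, where $\xi$ stands for $F(u)$, and call $w$ a *solution pair* if $-\xi\in\partial f(u)$.

A *call* with parameters $t>0$, $z\in E$ is the problem
$$e(t,z)=\min_v\{f(v)+q(v)\},\qquad q(v)=\tfrac t2\|v-z\|^2 .$$
It returns the minimizer $v$ and the value $e$. The minimizer is characterized by $p:=t(z-v)\in\partial f(v)$, and it is nonexpansive in $z$; see [2]. The function $e$ is continuously differentiable, with
$$e_z=p,\qquad e_t=\tfrac12\|z-v\|^2. \tag{3}$$
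A call is *centered* at $w$ if $z=u-\xi/t$. Such a call returns $u$ exactly when $w$ is a solution pair.

**Definition 2.1.** A *$k$-call rule* makes $k$ successive calls and outputs a number $\Psi_f(w)$. The parameters of each call, and the output, are given by everywhere defined continuously differentiable functions of $w$, of the minimizers already found, and of the differences of the values already found. These functions do not depend on $f$.

Only differences are used because adding a constant to $f$ does not change (2). The merit function for (2) is $u\mapsto\Psi_f(u,F(u))$.

Let $W\subset E\times E$ be nonempty, open and connected. We shall require the following properties for all *continuous* convex $f:E\to\mathbb R$.

**(A1)** *$\Psi_f\ge0$, and $\Psi_f(w)=0$ exactly when $w$ is a solution pair.*

**(A2)** *The merit function is Gâteaux differentiable whenever $F$ is affine and strongly monotone.*

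**(A3)** *For such $F$, each stationary point $u$ of the merit function with $(u,F(u))\in W$ is a solution.*

A two-call rule consists of three maps
$$(t_1,z_1)=Q_1(w),\qquad (t_2,z_2)=Q_2(w,v_1),\qquad G(w,v_1,v_2,\delta),$$
where $\delta=e_2-e_1$ and $G$ is the output. A tuple $X=(w,v_1,v_2,\delta)$ will be called a *record*. It determines $q_i$, $p_i=t_i(z_i-v_i)$ and $\Delta=q_2-q_1$, as well as the affine functions
$$\ell_1(v)=-q_1(v_1)+\langle p_1,v-v_1\rangle,\qquad \ell_2(v)=\delta-q_2(v_2)+\langle p_2,v-v_2\rangle .$$
The next lemma is the two-point case of convex interpolation [12].

**Lemma 2.1.** *A record is produced by some proper lower semicontinuous convex $f$ if and only if*
$$\Delta(v_2)+\tfrac{t_1}2\|v_1-v_2\|^2\le\delta\le\Delta(v_1)-\tfrac{t_2}2\|v_1-v_2\|^2. \tag{4}$$
*It is then produced by $\max\{\ell_1,\ell_2\}$. The two slacks in (4) add up to $\langle p_2-p_1,v_2-v_1\rangle$.*

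*Proof.* Expanding $q_i$ at $v_i$ shows that the slacks are $\ell_2(v_2)-\ell_1(v_2)$ and $\ell_1(v_1)-\ell_2(v_1)$. If $f$ produces the record and is normalized by $e_1=0$, then $\ell_i\le f$ and $\ell_i(v_i)=f(v_i)$. Hence both slacks are nonnegative. Conversely, if they are nonnegative, then $f=\max\{\ell_1,\ell_2\}$ satisfies $f(v_i)=\ell_i(v_i)$ and $p_i\in\partial f(v_i)$. □

A record is *admissible* if (4) holds, and *strict* if both inequalities are strict. Strict records form an open set.

A pair $(w,v_1)$ is *redundant* if $y:=z_2-v_1-p_1/t_2=0$. In that case the second call returns $v_1$, and $\delta=\Delta(v_1)$. Otherwise the choice $v_2=v_1+y/2$ makes the sum of the slacks positive. The left side of (4) is convex in $v_2$ and the right side is concave. So, for a nonredundant pair, the strict choices of $(v_2,\delta)$ form a nonempty convex set, whose closure consists of all admissible choices.

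Now let $0<\alpha<\beta$ and $\kappa=\beta-\alpha$. The D-gap function is
$$\psi_{\alpha\beta}(w)=e(\beta,u-\xi/\beta)-e(\alpha,u-\xi/\alpha)+\frac{\kappa}{2\alpha\beta}\|\xi\|^2 .$$
Let $R_t=u-v$, where $v$ is returned by the centered call with parameter $t$. By (3),
$$\nabla\psi_{\alpha\beta}=(a,b):=(\beta R_\beta-\alpha R_\alpha,\ R_\alpha-R_\beta),\qquad
\partial_\alpha\psi_{\alpha\beta}=-\tfrac12\|R_\alpha\|^2,\qquad \partial_\beta\psi_{\alpha\beta}=\tfrac12\|R_\beta\|^2. \tag{5}$$
With $s=\psi_{\alpha\beta}(w)$, condition (4) becomes the known estimate (cf. [11])
$$\tfrac\kappa2\|R_\beta\|^2+\tfrac\alpha2\|b\|^2\le s\le\tfrac\kappa2\|R_\alpha\|^2-\tfrac\beta2\|b\|^2 . \tag{6}$$
The slacks in (6) add up to $\langle a,b\rangle$, so $\langle a,b\rangle\ge0$. In Euclidean space, $\psi_{\alpha\beta}$ satisfies (A1)–(A3) with $W=E\times E$; see [6, 7].

## 3. Differentiability

In Sections 3 and 4 we assume that $E=\mathbb R^n$, $n\ge2$. Throughout this section a two-call rule satisfying (A1) and (A2) is fixed. We test it on functions with a kink at one of the minimizers.

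For a record $X$, a direction $d=(d_u,d_\xi)$ and a closed convex cone $C_1$, set
$$y_i=z_i'+(z_i-v_i)\,t_i'/t_i,\qquad i=1,2,$$
where
$$(t_1',z_1')=DQ_1(w)d,\qquad (t_2',z_2')=DQ_2(w,v_1)(d,P_{C_1}y_1),$$
and $P_C$ is the projection onto $C$.

**Lemma 3.1.** *(i) If $X$ is strict and $y_2\ne0$ for some $d$ and some subspace $C_1$, then $G_{v_2}(X)=0$.*

*(ii) Let $X$ be strict and $y_1\ne0$ for some $d$. If $G_{v_2}(X)=0$ or $\partial_{v_1}Q_2(w,v_1)=0$, then*
$$G_{v_1}+G_\delta\Big[t_2(\partial_{v_1}z_2)^T(z_2-v_2)+\tfrac12\|z_2-v_2\|^2\nabla_{v_1}t_2\Big]=0. \tag{7}$$

*(iii) Let $\Theta$ be a $C^1$ function on an open set $O$. Suppose $\Psi_f(w)=\Theta(w,v_1)$ whenever the first call returns $v_1$ with $(w,v_1)\in O$. Then $\Theta_{v_1}=0$ at every point of $O$ where $y_1\neq0$ for some $d$.*

*Proof.* For closed convex cones $C_1,C_2$ and a small $\eta>0$, put
$$f(v)=\max_{i=1,2}\{\ell_i(v)+\eta\operatorname{dist}(v-v_i,C_i)\}.$$
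Since $X$ is strict, $f$ equals its $i$th term near $v_i$. Hence a call with $(t,z)$ close to $(t_i,z_i)$ returns $v_i+P_{C_i}(z-p_i/t-v_i)$. The one-sided derivatives along $d$ are therefore
$$v_i'=P_{C_i}y_i,\qquad e_i'=\langle p_i,z_i'\rangle+\tfrac12\|z_i-v_i\|^2t_i',$$
$$\Psi_f'(w;d)=G_wd+\langle G_{v_1},v_1'\rangle+\langle G_{v_2},v_2'\rangle+G_\delta(e_2'-e_1').$$
If $\langle d_u,d_\xi\rangle>0$, some positive definite matrix $M$ satisfies $Md_u=d_\xi$. Applying (A2) to $F(y)=\xi+M(y-u)$ gives
$$\Psi_f'(w;d)+\Psi_f'(w;-d)=0.$$
These directions $d$ form an open set, so a nonzero linear map does not vanish on all of them. Note also that, for $C=\{v:\langle m,v\rangle\le0\}$ with $\|m\|=1$,
$$P_Cy+P_C(-y)=-|\langle m,y\rangle|\,m .$$

For (i), take $C_2=C$. All terms of $\Psi_f'(w;d)$ other than $\langle G_{v_2},v_2'\rangle$ are linear in $d$. Thus $\langle G_{v_2},m\rangle|\langle m,y_2\rangle|=0$ for every $m$, and $G_{v_2}=0$.

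For (ii), take $C_1=C$ and $C_2=\mathbb R^n$. Then $\Psi_f'(w;d)$ is a linear function of $d$ plus $\langle\Lambda,P_Cy_1\rangle$, where $\Lambda$ is the left side of (7). The same argument gives $\Lambda=0$.

For (iii), argue in the same way with $f(v)=\ell_1(v)+\eta\operatorname{dist}(v-v_1,C)$. □

If the $i$th call is centered on an open set, then on that set
$$y_i=d_u-d_\xi/t_i+(u-v_i)\,t_i'/t_i .$$
When $C_1$ is a subspace, this is a linear map of $d$ of rank at least $n-1\ge1$. So the hypothesis $y_i\ne0$ of Lemma 3.1 holds for centered calls.

The next proof uses the device of altering the data at a point that has not been queried, as in [10].

**Lemma 3.2.** *The first call is centered at every $w$.*

*Proof.* Suppose not. Then the open set
$$O=\{(w,v_1):\langle p_1+\xi,v_1-u\rangle>0\}$$
is nonempty: at a point $w$ where the call is not centered, take $v_1=(u+z_1+\xi/t_1)/2$.

For $(w,v_1)\in O$, choose a strongly convex quadratic $f$ with $\nabla f(u)=-\xi$ and $\nabla f(v_1)=p_1$. The first call returns $v_1$, and $\Psi_f(w)=0$. Suppose the second call returns $v_2\ne u$. For $m\ne0$ and small $\eta>0$, the function
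$$\max\{f(v),\ f(u)+\eta+\langle-\xi+\eta m,v-u\rangle\}$$
agrees with $f$ near $v_1$ and $v_2$, so it produces the same record. Its gradient at $u$ is not $-\xi$, contrary to (A1).

Thus $v_2=u$ and $p_2=-\xi$, so the second call is centered on $O$. The record of $f$ is strict, and $G$ vanishes at it. By Lemma 3.1(i), $G_{v_2}=0$ nearby. Hence $G$ also vanishes at strict records with $v_2\ne u$. These do not come from solution pairs, again contrary to (A1). □

**Theorem 3.1.** *No one-call rule satisfies (A1) and (A2).*

*Proof.* Regard the rule as a two-call rule with $Q_2=Q_1$. By Lemmas 3.2 and 3.1(iii), its output does not depend on $v_1$, and hence not on $f$. This contradicts (A1). □

We now collect what differentiability implies for the second call.

**Lemma 3.3.** *(i) At every admissible record with $(w,v_1)$ nonredundant,*
$$G_{v_1}=0,\qquad G_\delta\,\partial_{v_1}Q_2=0,\qquad\text{and}\qquad G_{v_2}=0\ \text{ if }\ DQ_2(w,v_1)\ne0 .$$
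*(ii) The call $Q_2(w,u)$ is centered at every $w$. In particular, $DQ_2(w,u)\ne0$.*

*Proof.* (i) By continuity it suffices to consider strict records. If $DQ_2=0$, then (7) reads $G_{v_1}=0$.

Let $DQ_2\ne0$. Then $(t_2',z_2')\ne0$ for some $d$ and some subspace $C_1$. Indeed, if $\partial_wQ_2\ne0$, take $C_1=\{0\}$. Otherwise take $d$ with $y_1\ne0$, and use the fact that the projections of $y_1$ onto lines span $\mathbb R^n$.

For this choice, $y_2$ vanishes for at most one $v_2$. By Lemma 3.1(i) and continuity, $G_{v_2}=0$ on the open set of strict records with $DQ_2\ne0$. On this set $G$, and hence $G_{v_1}$ and $G_\delta$, are locally independent of $v_2$. So (7) is a polynomial identity in $z_2-v_2$. Its coefficients give $G_{v_1}=0$ and $G_\delta\partial_{v_1}Q_2=0$.

(ii) If $v_1=u$, then $p_1=-\xi$. If $Q_2(w,u)$ is not centered, the pair $(w,u)$ is therefore nonredundant, and there is a strict record with $v_1=u$. By (A1), $G$ vanishes at it. Since $G_{v_1}=0$ nearby, $G$ also vanishes at strict records with $v_1\ne u$, contrary to (A1). □

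## 4. Stationarity properties

We now assume (A3) as well. Suppose that $\Psi_f$ is $C^1$ near a point $w\in W$ that is not a solution pair, and let $(A,B)$ be its gradient there. Then
$$(A,B)\ne0,\qquad \langle A,B\rangle\ge0. \tag{8}$$
Otherwise $A+MB=0$ for some symmetric positive definite $M$, and $F(y)=\xi+M(y-u)$ would violate (A3). In particular, $A+B\neq0$. For a function $\Theta$ of $w$ we write $\Theta_x=\Theta_u+\Theta_\xi$.

We use the following fact [1]: if an isolated critical point of a $C^1$ function on $\mathbb R^n$ is a local minimizer, then the gradient has degree one on small spheres around it.

**Lemma 4.1.** *Let $\Theta\ge0$ be a $C^1$ function on $W\times\mathbb R^n$ with $\Theta(w,v)=0$ exactly when $v=u$. Suppose $(\Theta_u,\Theta_\xi)$ satisfies (8) for $v\ne u$.*

*(i) For each $w\in W$, the map $v\mapsto\Theta_x(w,v)$ has nonzero degree on every sphere enclosing $u$.*

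*(ii) If $\Theta(w,v)=\varphi(w,\|u-v\|)$, then $\varphi_\xi=0$ and $\|\varphi_u\|<|\varphi_\rho|$ for $\rho>0$, where $\rho$ is the last argument of $\varphi$.*

*The same holds with $u$ and $\xi$ interchanged.*

*Proof.* (i) The function $y\mapsto\Theta(u+y,\xi+y,u)$ has a minimum and an isolated critical point at $y=0$. So its gradient has degree one on a small sphere. On that sphere the homotopy
$$\Theta_x\big(u+\tau y,\ \xi+\tau y,\ u-(1-\tau)y\big),\qquad 0\le\tau\le1,$$
does not vanish. Hence $y\mapsto\Theta_x(w,u-y)$ has degree one there. The assertion follows because $\Theta_x(w,v)\ne0$ for $v\ne u$.

(ii) For $v=u-\rho m$ with $\|m\|=1$, we have $(\Theta_u,\Theta_\xi)=(\varphi_u+\varphi_\rho m,\varphi_\xi)$. By (i), $\|\varphi_u+\varphi_\xi\|<|\varphi_\rho|$. Minimizing over $m$ in (8) gives
$$|\varphi_\rho|\,\|\varphi_\xi\|\le\langle\varphi_u,\varphi_\xi\rangle\le\langle\varphi_u+\varphi_\xi,\varphi_\xi\rangle\le\|\varphi_u+\varphi_\xi\|\,\|\varphi_\xi\| .$$
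Hence $\varphi_\xi=0$, and the inequality follows. □

Fix $w$ and $v$, and take $f=K\|\cdot-v\|$ with $K$ large. Near $w$ both calls return $v$, so $\Psi_f$ coincides there with the $C^1$ function
$$\Theta(w,v)=G\big(w,v,v,\Delta(w,v)\big). \tag{9}$$
Here $\Delta(w,v)=q_2(v)-q_1(v)$ is formed with $Q_2(w,v)$. By (A1) and (8), this function satisfies the hypotheses of Lemma 4.1. We use it to show that the second call cannot be adaptive.

**Lemma 4.2.** *For $w\in W$, the call $Q_2(w,v_1)$ does not depend on $v_1$. It is centered, and $t_2\ne t_1$.*

*Proof.* **Step 1: local form of $\Theta$.** The set $N=\{(w,v):DQ_2(w,v)\ne0\}$ is open, and it contains all pairs $(w,u)$ by Lemma 3.3(ii). Put
$$P=t_1(z_1-v)-t_2(z_2-v).$$
The pair $(w,v)$ is redundant exactly when $P=0$. At nonredundant pairs of $N$, Lemma 3.3(i) gives
$$\Theta_v=G_\delta P,\qquad G_\delta\,\partial_vQ_2=0 .$$
These relations extend to limits of such pairs. On an open set of redundant pairs we have $\Psi_f(w)=\Theta(w,v_1)$, so $\Theta_v=0$ there by Lemma 3.1(iii).

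Consider the open set $\mathcal A=\{(w,v)\in N:\Theta_v\ne0\}$. On it we therefore have $\partial_vQ_2=0$ and $\partial_wQ_2\ne0$, and $\Theta_v$ is a multiple of $P=\Delta_v\ne0$. Consequently, near each point of $\mathcal A$, the map $Q_2$ depends on $w$ alone, and $\Theta$ is a $C^1$ function of $(w,\Delta)$.

Fix $w\in W$. Let $\mathcal A_w$ be the corresponding section of $\mathcal A$, and put $J(v)=(Q_2,\partial_wQ_2)(w,v)$. The map $J$ is locally constant on $\mathcal A_w$. Its value determines $\Delta$ and $\Delta_x$ locally as polynomials in $v$. On $\mathcal A_w$ we can write
$$\Theta_v=\gamma\Delta_v,\qquad \Theta_x=\zeta+\gamma\Delta_x, \tag{10}$$
where $\gamma\ne0$ and $\zeta$ are continuous and, like $\Theta$, are locally functions of $\Delta$.

**Step 2: leaves.** Take $v_0\in\mathcal A_w$, and let $\Delta^0$ be the polynomial determined by $J(v_0)$. Its level set $S$ through $v_0$ is a sphere if $t_1\ne t_2$, and a hyperplane otherwise. In both cases $S$ is connected and $\nabla\Delta^0\ne0$ on $S$.

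Consider the points of $S\cap\mathcal A_w$ at which $(J,\Theta,\gamma,\zeta)$ takes the same value as at $v_0$. By Step 1 they form an open subset of $S$. This subset is also closed. Indeed, at a limit point $J=J(v_0)$, so $\partial_wQ_2\neq0$, and $\Theta_v=\gamma(v_0)\nabla\Delta^0\ne0$.

Thus $S\subset\mathcal A_w$, and $J,\Theta,\gamma,\zeta$ are constant on $S$. We call $S$ a *leaf*. Two leaves are equal or disjoint.

**Step 3: some leaf encloses $u$.** Choose a closed ball $\mathcal B$ with center $u$ such that $\{w\}\times\mathcal B\subset N$, and fix a radial segment from $u$ to $\partial\mathcal B$. By Sard's theorem in one variable, the restriction of $\Theta(w,\cdot)$ to this segment has a regular value $l$ with
$$0<l<\min_{\partial\mathcal B}\Theta(w,\cdot).$$
The value $l$ is taken at an odd number of points of the segment. Each of them lies on a leaf that is transversal to the segment. Such a leaf misses $u$ and $\partial\mathcal B$, so it is a sphere inside $\mathcal B$. If it does not enclose $u$, it meets the segment exactly twice. By parity, some leaf $S_*$ encloses $u$.

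**Step 4: continuation.** Let $c$ be the center of $S_*$. Let $\{r_0<\|v-c\|<r_1\}$ be the maximal annulus that contains $S_*$ and lies in $\mathcal A_w$. The map $J$ is constant on this annulus, so the concentric spheres in it are leaves. Since $\Theta_v(w,u)=0$, the annulus misses $u$, and so $\|u-c\|\le r_0$.

Suppose that one of $r_0,r_1$ is positive and finite, and let $\bar S$ be the sphere of that radius. By continuity, $J$ and $\Theta$ are constant on $\bar S$. Moreover, (10) holds there with the same polynomials and with constants $\bar\gamma,\bar\zeta$. Since $\Theta(w,\cdot)$ has only one zero, $\bar S$ misses $u$, and hence encloses it.

If $\bar\gamma\ne0$, then $\bar S\subset\mathcal A_w$, contrary to maximality. If $\bar\gamma=0$, then $\Theta_x$ is constant on $\bar S$, contrary to Lemma 4.1(i).

Therefore the annulus is $\mathbb R^n\setminus\{u\}$, and $Q_2(w,\cdot)$ is constant. This call is centered by Lemma 3.3(ii), and $t_1\ne t_2$ because the leaves are spheres. □

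We can now prove the main result.

**Theorem 4.1.** *Let $n\ge2$, and let a two-call rule satisfy (A1)–(A3). Then there are constants $0<\alpha<\beta$ and a function $g$ such that*
$$\Psi_f(w)=g\big(\psi_{\alpha\beta}(w)\big)$$
*for all $w\in W$ and all proper lower semicontinuous convex $f$. The function $g$ is continuous on $[0,\infty)$, satisfies $g(0)=0$, and has a continuous positive derivative on $(0,\infty)$.*

*Proof.* By Lemmas 3.2 and 4.2, both calls are centered on $W$ and depend on $w$ alone. Since $W$ is connected, we may label their parameters $\alpha(w)<\beta(w)$. Describe records by $(w,R_\alpha,R_\beta,s)$, as in (6). A record is redundant only if $R_\alpha=0$, and then admissibility forces $R_\beta=0$ and $s=0$.

**Step 1: the output depends only on $w$ and $s$.** Fix $w\in W$. For $R_\alpha\ne0$, the strict choices of $(R_\beta,s)$ form a nonempty open convex set. By the homogeneity and rotation invariance of (6), its projection on the $s$-axis is an interval
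$$(c_1\|R_\alpha\|^2,\ c_2\|R_\alpha\|^2),\qquad 0\le c_1<c_2,$$
with $c_1,c_2$ independent of $R_\alpha$.

So, for fixed $s>0$, the strict pairs $(R_\alpha,R_\beta)$ form an open set with convex fibers over the connected set $\{c_1\|R_\alpha\|^2<s<c_2\|R_\alpha\|^2\}$. This set of pairs is therefore connected.

By Lemma 3.3(i), $G$ is constant on it. The constant is continuous in $s$, so $G$ depends only on $(w,s)$ at all admissible records. The records used in (9) have $s=\kappa\|u-v\|^2/2$. Hence $\Theta(w,v)=\varphi(w,\|u-v\|)$ with $\varphi$ of class $C^1$, and
$$\Psi_f(w)=\varphi\Big(w,\sqrt{2\psi_{\alpha(w)\beta(w)}(w)/\kappa(w)}\Big). \tag{11}$$

**Step 2: $\varphi$ and $\alpha\beta$ do not depend on $w$.** By Lemma 4.1(ii), $\varphi_\xi=0$ and $\|\varphi_u\|<|\varphi_\rho|$.

For the linear function $f=-\langle v,\cdot\rangle$ we have $R_t=(\xi-v)/t$. Thus (11) gives $\Psi_f(w)=\chi(w,\|\xi-v\|)$, where
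$$\chi(w,\rho)=\varphi(w,\omega(w)\rho),\qquad\omega=(\alpha\beta)^{-1/2}.$$
Lemma 4.1(ii), with $u$ and $\xi$ interchanged, gives $\chi_u=0$ and $\|\chi_\xi\|<|\chi_\rho|$. Written in terms of $\varphi$, these relations are
$$\varphi_u+\rho\varphi_\rho\omega_u=0,\qquad \rho\|\omega_\xi\|<\omega .$$
The first implies $\rho\|\omega_u\|<1$. As $\rho>0$ is arbitrary, $\omega_u=\omega_\xi=0$, and then $\varphi_u=0$. So $\alpha\beta$ is constant and $\varphi=\varphi(\rho)$. Its derivative does not vanish for $\rho>0$, and is positive by (A1).

**Step 3: $\alpha$ is constant.** Fix $w\in W$ and any vectors $a,b$ with $\theta=\langle a,b\rangle>0$. Define $R_\alpha,R_\beta$ by the first formula in (5). By Lemma 2.1, some continuous convex $f$ produces these vectors with equality on the left of (6). The slack on the right is then $\theta$.

By (5) and (11), the gradient of $\Psi_f$ at $w$ is a positive multiple of
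$$(a,b)-\Big(\tfrac12\|R_\alpha\|^2-\frac s\kappa\Big)\nabla\alpha+\Big(\tfrac12\|R_\beta\|^2-\frac s\kappa\Big)\nabla\beta
=(a,b)-\frac\theta\kappa\nabla\alpha-\frac{\|b\|^2}{2\kappa}\nabla(\alpha\beta).$$
The last term vanishes by Step 2. After division by $\theta$, condition (8) yields
$$1-\frac{\langle a,\alpha_\xi\rangle+\langle b,\alpha_u\rangle}{\kappa}+\frac{\theta}{\kappa^2}\langle\alpha_u,\alpha_\xi\rangle\ge0 .$$
Take $b=\tau a$ and let $\tau\downarrow0$. We obtain $\langle a,\alpha_\xi\rangle\le\kappa$ for every $a$, so $\alpha_\xi=0$. Similarly, $\alpha_u=0$.

Thus $\alpha$ and $\beta$ are constant, and we may take $g(s)=\varphi(\sqrt{2s/\kappa})$. □

In particular, the failure of the D-gap function on monotone problems is shared by every two-call rule.

**Corollary 4.1.** *Let $n\geq2$, let a two-call rule satisfy (A1) and (A2), and let $W$ be any open ball in $\mathbb R^{2n}$. Then there are a continuous convex $f$ and an affine monotone $F$ such that (2), with $U=\mathbb R^n$, is solvable, but the merit function has a stationary point $u$ that is not a solution and satisfies $(u,F(u))\in W$.*

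*Proof.* If (A3) fails, there is nothing to prove, since strongly monotone affine problems are solvable. Otherwise Theorem 4.1 applies. Take $(u,\xi)\in W$ with $\xi\ne0$, and put
$$F\equiv\xi,\qquad f(v)=K\max\{\|v\|-K,0\}$$
with $K$ large. The problem is solvable, and near $u$ the merit function equals the positive constant $g(\kappa\|\xi\|^2/(2\alpha\beta))$. □

## 5. Three proximal problems

We return to an arbitrary Hilbert space and a proper lower semicontinuous convex $f$. Fix $r\ge1$ and write $D=\psi_{1/2,1}$. Define
$$x=u+\xi,\qquad \varepsilon=\frac{\arctan D(w)}{8r^2},\qquad \hat w=(u+\varepsilon x,\ \xi+\varepsilon x),$$
$$\Psi_f(w)=D(w)+D(\hat w). \tag{12}$$
The shift is a regularization of Tikhonov type whose size is governed by $D$. It leaves $u-\xi$ unchanged, so $D(w)$ and $D(\hat w)$ share the call with $t=1$. Hence (12) is a three-call rule.

The function $\Psi_f$ is continuously differentiable. It satisfies (A1), because $\hat w=w$ whenever $D(w)=0$.

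**Theorem 5.1.** *Let $(A,B)=\nabla\Psi_f(w)$ for the rule (12), and let $D=D(w)$. If*
$$\|u+\xi\|^2\le r^2(1+D), \tag{13}$$
*then*
$$\langle A,B\rangle\ge\frac{D^2}{8r^2(1+D)},\qquad \|B\|\le4\sqrt D,\qquad D\le\Psi_f(w)\le5D. \tag{14}$$

*Proof.* Let $(a,b)=\nabla D(w)$ and $m=a+b=R_{1/2}/2$. Hats denote the same objects at $\hat w$. From (6) and $\langle a,b\rangle\ge0$ we get
$$\tfrac12\|m\|^2\le D\le\|m\|^2,\qquad \|b\|\le\|m\|,$$
and likewise at $\hat w$.

The shift changes $u$ by $\varepsilon x$ and $u-2\xi$ by $-\varepsilon x$. By nonexpansiveness, $\|\hat m-m\|\le\varepsilon\|x\|$. Since
$$\frac D{1+D}\le\arctan D\le\frac{2D}{1+D},$$
condition (13) gives
$$\varepsilon\le\tfrac14,\qquad \varepsilon\|x\|^2\le\tfrac14\|m\|^2,\qquad \|\hat m-m\|\le\tfrac14\|m\|. \tag{15}$$

Differentiating (12), we obtain
$$A=\nu a+\hat a+\varepsilon\hat m,\qquad B=\nu b+\hat b+\varepsilon\hat m,\qquad \nu=1+\frac{\langle\hat m,x\rangle}{8r^2(1+D^2)} .$$
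By (13) and (15),
$$|\nu-1|\le\frac{5\sqrt2}{32}\cdot\frac{\sqrt{D(1+D)}}{1+D^2}\le\frac14 .$$
Next,
$$\langle\nu a+\hat a,\nu b+\hat b\rangle=\nu(\nu+1)\langle a,b\rangle+(\nu+1)\langle\hat a,\hat b\rangle-\nu\langle a-\hat a,b-\hat b\rangle .$$
The first two terms are nonnegative, while
$$\langle a-\hat a,b-\hat b\rangle\le\tfrac14\|m-\hat m\|^2\le\tfrac14\varepsilon^2\|x\|^2\le\tfrac1{16}\varepsilon\|m\|^2 .$$
Consequently,
$$\langle A,B\rangle\ge-\frac{\nu\varepsilon}{16}\|m\|^2+\varepsilon\langle\nu m+\hat m,\hat m\rangle
\ge\varepsilon\|m\|^2\Big(-\frac\nu{16}+\frac{3\nu}4+\frac9{16}\Big)\ge\varepsilon D .$$
This proves the first inequality in (14). The others follow from $\|B\|\le\frac{45}{16}\|m\|$ and $D(\hat w)\le\frac{25}{16}\|m\|^2$. □

We shall use the following additional assumption.

**(B)** *The set $U$ lies in the ball of radius $\sigma$ about the origin, $F$ is monotone and Lipschitz continuous on $E$ with constant $L$, and*
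$$r^2\ge\big(\|F(0)\|+(1+L)\sigma\big)^2+4(1+L)^2 .$$

Since $u-R_1\in U$ and $\|R_1\|^2\le4D$ by (6), assumption (B) gives
$$\|u\|\le\sigma+2\sqrt D. \tag{16}$$
By the Cauchy–Schwarz inequality, (13) then holds at every pair $(u,F(u))$.

**Corollary 5.1.** *Let $F$ be monotone and differentiable. Every stationary point $u$ of the merit function given by (12) with $\|u+F(u)\|\le r$ solves (2). Under (B), every stationary point solves (2).*

*Proof.* The gradient of the merit function is $A+F'(u)^*B$. Its inner product with $B$ is at least $\langle A,B\rangle$. By (14), stationarity forces $D=0$. □

Together with Theorem 3.1 and Corollary 4.1, this determines the cost exactly. In $\mathbb R^n$, $n\ge2$, three is the least number of calls in a rule that satisfies (A1) and (A2) and has no spurious stationary points of monotone problems in a prescribed ball of pairs $w$. We do not decide whether a fixed number of calls suffices without a prescribed bound.

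## 6. Solution method

As in [7, 13], we can descend without differentiating $F$. Write $\Psi(u)=\Psi_f(u,F(u))$ for the rule (12), and let $(A^k,B^k)=\nabla\Psi_f(u^k,F(u^k))$.

**Algorithm.**

*Step 0:* Choose $u^0\in E$ and set $k=0$.

*Step 1:* If $\Psi(u^k)=0$, stop.

*Step 2:* Find the largest $\lambda_k\in\{1,\frac12,\frac14,\dots\}$ with
$$\Psi(u^k-\lambda_kB^k)\le\Psi(u^k)-\tfrac12\lambda_k\langle A^k,B^k\rangle .$$

*Step 3:* Set $u^{k+1}=u^k-\lambda_kB^k$, increase $k$ by one, and return to Step 1.

**Theorem 6.1.** *Let (B) hold. Either the algorithm stops at a solution of (2), or $\Psi(u^k)=O(k^{-1/2})$, the sequence $\{u^k\}$ is bounded, and all its weak cluster points solve (2).*

*Proof.* Put $D_k=D(u^k,F(u^k))$. We have $D_k\le\Psi(u^k)\le\Psi(u^0)$. By (14) and (16), all trial pairs $(u,F(u))$ lie in a fixed ball. By (5) and the formulas for $A$ and $B$, the gradient $\nabla\Psi_f$ is Lipschitz continuous on that ball.

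Monotonicity gives $\langle B^k,F(u^k-\lambda B^k)-F(u^k)\rangle\le0$. Hence, for a constant $K$ and $0<\lambda\le1$,
$$\Psi(u^k-\lambda B^k)\le\Psi(u^k)-\lambda\langle A^k,B^k\rangle+K\lambda^2\|B^k\|^2 .$$
It follows from (14) that Step 2 terminates with $\lambda_k\ge c_1D_k$, and that
$$\Psi(u^k)-\Psi(u^{k+1})\ge c_2\Psi(u^k)^3,$$
where $c_1,c_2>0$ do not depend on $k$. Thus $\Psi(u^k)^{-2}$ increases by at least $2c_2$ at each iteration, which proves the rate.

Finally, let $v^k$ be returned by the centered call with $t=1$ at $(u^k,F(u^k))$. Then $\|u^k-v^k\|\le2\sqrt{D_k}\to0$, and
$$u^k-v^k+F(v^k)-F(u^k)\in(F+\partial f)(v^k).$$
The left side tends to zero in norm. The operator $F+\partial f$ is maximal monotone, so its graph is sequentially closed under weak convergence of points and strong convergence of values [2]. Hence every weak cluster point of $\{u^k\}$ solves (2). □
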